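\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts}
\usepackage{mathrsfs}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\dd{{\rm d}}
\def\sgn{{\rm sgn}}

\begin{document}
\title{On the Local Time Goodness-of-Fit Test for Ergodic Diffusion
Processes:\\ a Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Proposition 1 of Kutoyants (arXiv:0903.4550) states that a weighted
Cram\'er-von Mises test based on the local time of an ergodic diffusion is
asymptotically distribution free, with limit $\int_1^\infty w(v)^2e^{-v}\dd v$.
We show that this statement is false. The limit law depends on the model, and
no model gives the announced one. We then correct the centring and the weight
of the statistic and give a short proof of the intended conclusion. The
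corrected test has the announced limit and threshold, is consistent against the
same alternatives, and needs none of the original moment conditions.
\end{abstract}

\section{Introduction}

A goodness of fit (GoF) test is most convenient when one table of thresholds
serves for all models. This happens when the limit law of its statistic under
the basic hypothesis does not depend on the model, and the test is then called
asymptotically distribution free (ADF). For i.i.d.\ observations the
Cram\'er-von Mises test owes this property to a change of time, which turns the
limit of the empirical process into a Brownian bridge.

This note concerns the analogous change of time for a continuously observed
diffusion process
$$
\dd X_t=S(X_t)\,\dd t+\sigma(X_t)\,\dd W_t,\qquad 0\le t\le T.
$$
The function $\sigma$ is known and the basic hypothesis is
$\mathscr H_0: S=S_0$. We keep the two standing conditions of \cite{K09}, under
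both hypothesis and alternative.

\medskip
${\cal ES}$. {\it $S$ is locally bounded, $\sigma^2$ is positive and
continuous, and $xS(x)+\sigma(x)^2\le A(1+x^2)$ with a constant $A$.}

\medskip
${\cal RP}$. {\it With $p(x)=\exp\{-2\int_0^xS\sigma^{-2}\dd y\}$, the integral
of $p$ diverges at both $-\infty$ and $+\infty$, and $1/(\sigma^2p)$ is
integrable on the line.}

\medskip
The process is then ergodic, with invariant density $f$ proportional to
$1/(\sigma^2p)$. Under $\mathscr H_0$ we write $f_0$, $F_0$ and $\mu$ for the
invariant density, distribution function and median. As in \cite{K09}, $X_0$
has the invariant law. The local time estimator (LTE) of the density is
$\hat f_T(x)=\Lambda_T(x)/(T\sigma(x)^2)$, where $\Lambda_T$ is the local time
of $X$.

Kutoyants \cite{K09} introduced the statistic
\begin{equation}\label{old}
\delta_T=T\int_\mu^\infty h(x)\bigl(\hat f_T(x)-f_0(x)\bigr)^2\dd F_0(x),
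\end{equation}
where
$$
h(x)=\frac{(2F_0(x)-1)\,e^{-\Phi(x)/\Phi(\mu)}}
{4\Phi(\mu)^2\sigma(x)^2f_0(x)^4},\qquad
\Phi(x)=\int_{-\infty}^\infty
\frac{(1_{\{y>x\}}-F_0(y))^2}{\sigma(y)^2f_0(y)}\,\dd y,
$$
together with a moment condition, in which $\xi$ has the law $F_0$.

\medskip
${\cal A}$. {\it $\Phi$ is finite on $(\mu,\infty)$ and}
$$
\int_\mu^\infty h(x)f_0(x)^2\left[\Phi(x)+\Ex_0\left(\int_0^\xi
\frac{1_{\{y>x\}}-F_0(y)}{\sigma(y)^2f_0(y)}\,\dd y\right)^2\right]\dd x<\infty.
$$

The main result of \cite{K09}, its Proposition 1, asserts that under
${\cal ES}$, ${\cal RP}$ and ${\cal A}$ the test
$\psi_T=1_{\{\delta_T>d_\varepsilon\}}$ is ADF, with
\begin{equation}\label{claim}
\delta_T\Longrightarrow\delta_0=\int_1^\infty w(v)^2e^{-v}\,\dd v,\qquad
\Pb\{\delta_0>d_\varepsilon\}=\varepsilon .
\end{equation}
Here $w$ is a Wiener process and $\varepsilon\in(0,1)$.

{\it This assertion is false, so we cannot offer a proof of it as stated.} The
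argument in \cite{K09} replaces the Gaussian limit of
$\sqrt T(\hat f_T-f_0)/(2f_0)$ by the process $w(\Phi(x))$. The two have the
same variance at each point, but different covariances, and the law of the
integrated square depends on the covariance.

Other ADF tests for this model are known; see Dachian and Kutoyants \cite{DK}
and Negri and Nishiyama \cite{NN}. Functional limit theorems for the LTE are in
Kutoyants \cite{K04} and van der Vaart and van Zanten \cite{VZ}. The closest
work to ours is Kutoyants \cite{K13}, continued by Kleptsyna and Kutoyants
\cite{KK}. They use the fact that the Gaussian limit just mentioned has
independent increments, and obtain an ADF test by integrating $\sigma f_0$
against these increments. They assume that $S_0$ and $\sigma^{\pm1}$ have
polynomial majorants and that
$\limsup_{|x|\to\infty}\sgn(x)S_0(x)/\sigma(x)^2<0$. Our correction rests on the
same fact, but uses a single increment and no such assumptions. We pass to the
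limit by finite dimensional projection in $L^2$. This device goes back to
Prokhorov, and Tsukuda and Nishiyama \cite{TN} applied it to GoF tests for
diffusions. We know of no earlier refutation of \eqref{claim}.

Our goal is to prove what is true in place of \eqref{claim}, as simply as
possible. In Section 2 a corrected statistic is shown to converge to $\delta_0$
under ${\cal ES}$ and ${\cal RP}$ alone. In Section 3 the same argument gives
the actual limit of $\delta_T$, whose law is never that of $\delta_0$. Section 4
contains an elementary counterexample, which shows that this law also varies
with the model.

\section{GoF test based on LTE}

Fix any point $a<\mu$ and put
$$
s(x)=\int_a^x\frac{\dd y}{\sigma(y)^2f_0(y)},\qquad
\rho_T(x)=\frac{\hat f_T(x)}{f_0(x)} .
$$
The function $s$ is a scale function under $\mathscr H_0$. It is an increasing
bijection of the line, $s'$ is locally Lipschitz, and
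$S_0s'+\frac12\sigma^2s''=0$ almost everywhere. We change \eqref{old} in two
ways: the weight is built from $s$ in place of $\Phi$, and $f_0$ is rescaled to
agree with $\hat f_T$ at $a$. The result is
\begin{equation}\label{new}
\tilde\delta_T=T\int_\mu^\infty\tilde h(x)
\bigl(\hat f_T(x)-\rho_T(a)f_0(x)\bigr)^2\dd F_0(x),
\end{equation}
where
$$
\tilde h(x)=\frac{e^{-s(x)/s(\mu)}}{4s(\mu)^2\sigma(x)^2f_0(x)^4}.
$$

\begin{proposition}\label{P1}
Assume ${\cal ES}$ and ${\cal RP}$. Under $\mathscr H_0$ we have
$\tilde\delta_T\Rightarrow\delta_0$, so the test
$\tilde\psi_T=1_{\{\tilde\delta_T>d_\varepsilon\}}$ is ADF and has asymptotic
size $\varepsilon$. It is consistent against every $S$ that differs from $S_0$
on a subset of $(\mu,\infty)$ of positive Lebesgue measure.
\end{proposition}

We use the following textbook facts.
\begin{enumerate}
\item[(a)] {\it Local time} \cite[\S VI.1]{RY}. The function $\Lambda_T$ is
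continuous with compact support, and
$\int_0^Tq(X_t)\dd t=\int q\,\sigma^{-2}\Lambda_T\,\dd x$ for locally bounded
Borel $q$. If $U$ is a difference of convex functions, then
$$
U(X_T)-U(X_0)=\int_0^TU'_-(X_t)\,\dd X_t+\frac12\int\Lambda_T\,\dd U'_- .
$$
\item[(b)] {\it Ergodic theorem} \cite[\S6.8]{IM}. If $\int|q|f\,\dd x<\infty$,
then $T^{-1}\int_0^Tq(X_t)\dd t\to\int qf\,\dd x$ a.s. Also
$\hat f_T(x)\to f(x)$ a.s.\ for each $x$.
\item[(c)] {\it Central limit theorem} \cite[Theorem 1.19]{K04}. If
$T^{-1}\int_0^Tq(X_t)^2\dd t$ tends in probability to a constant $c$, then
$T^{-1/2}\int_0^Tq(X_t)\dd W_t\Rightarrow{\cal N}(0,c)$.
\item[(d)] {\it Approximation} \cite[Theorem 3.2]{B}. If real random variables
satisfy $Y_{T,n}\Rightarrow Y_n$ as $T\to\infty$ for each $n$, while
$Y_n\Rightarrow Y$ and $\sup_T\Ex|Y_T-Y_{T,n}|^2\to0$ as $n\to\infty$, then
$Y_T\Rightarrow Y$.
\end{enumerate}

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\dd s)$. Take an
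orthonormal basis $(e_k)$ of this space and independent ${\cal N}(0,1)$
variables $\eta_k$. Then $B(g)=\sum_k\langle g,e_k\rangle\eta_k$ is a centred
Gaussian family with $\Ex B(g_1)B(g_2)=\langle g_1,g_2\rangle$. All our limit
theorems come from one lemma.

\begin{lemma}\label{L}
Assume ${\cal ES}$, ${\cal RP}$ and $\mathscr H_0$. Let $m$ be a finite measure
on an interval. For $v$ in this interval let $g_v\in L^2(\dd s)$ be left
continuous and of bounded variation, with $g_v(y)$ Borel in $(v,y)$,
$|g_v|\le1$ and $\int\|g_v\|^2m(\dd v)<\infty$. Then
$$
\frac T4\int\left(\int\rho_T(y)\,\dd g_v(y)\right)^2m(\dd v)
\Longrightarrow\int B(g_v)^2\,m(\dd v).
$$
\end{lemma}

{\bf Proof.} For $g\in L^2(\dd s)$ put
$$
M_T(g)=\frac1{\sqrt T}\int_0^T\frac{g(X_t)}{\sigma(X_t)f_0(X_t)}\,\dd W_t .
$$
Apply (a) to $U(x)=\int_a^xg_v\,\dd s$, for which
$\dd U'_-=g_vs''\dd x+s'\dd g_v$. The terms containing $S_0s'$ and $s''$ cancel
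by the occupation formula, and $\Lambda_Ts'=T\rho_T$. Hence
\begin{equation}\label{ito}
\frac{\sqrt T}2\int\rho_T\,\dd g_v
=-M_T(g_v)+\frac1{\sqrt T}\int_{X_0}^{X_T}g_v\,\dd s .
\end{equation}
In particular, $M_T(g_v)$ has a jointly measurable version. The last term is
bounded, uniformly in $v$, by $|s(X_T)-s(X_0)|/\sqrt T$. This tends to zero in
probability, because the law of $X_T$ does not depend on $T$. So it suffices to
prove $Y_T\Rightarrow Y$, where $Y_T$ and $Y$ are the $L^2(m)$ norms of
$v\mapsto M_T(g_v)$ and $v\mapsto B(g_v)$.

The map $M_T$ is linear, and $\Ex_0M_T(g)^2=\|g\|^2$ by stationarity. By (b)
and (c), $M_T(g)\Rightarrow{\cal N}(0,\|g\|^2)$ for every $g$. The
Cram\'er-Wold device then gives
$$
\bigl(M_T(e_1),\dots,M_T(e_n)\bigr)\Longrightarrow(\eta_1,\dots,\eta_n).
$$
Define $Y_{T,n}$ and $Y_n$ like $Y_T$ and $Y$, with $g_v$ replaced by
$g_v^n=\sum_{k\le n}\langle g_v,e_k\rangle e_k$. They are the same continuous
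function of the two displayed vectors, so $Y_{T,n}\Rightarrow Y_n$. By the
triangle inequality, both $\Ex_0|Y_T-Y_{T,n}|^2$ and $\Ex|Y-Y_n|^2$ are at most
$$
\int\|g_v-g_v^n\|^2\,m(\dd v).
$$
This bound does not involve $T$ and tends to zero by dominated convergence. Now
(d) applies. \hfill$\Box$

\bigskip

{\bf Proof of Proposition \ref{P1}.} Define $y_v$ by $s(y_v)=v\,s(\mu)$. The
substitution $x=y_v$ turns \eqref{new} into
\begin{equation}\label{new2}
\tilde\delta_T=\frac T{4s(\mu)}\int_1^\infty
\bigl(\rho_T(y_v)-\rho_T(a)\bigr)^2e^{-v}\,\dd v .
\end{equation}
Take $g_v=1_{(a,y_v]}$ and $m(\dd v)=e^{-v}\dd v$ on $[1,\infty)$. Then
$$
\int\rho_T\,\dd g_v=\rho_T(a)-\rho_T(y_v),\qquad
\langle g_u,g_v\rangle=s(\mu)\,(u\wedge v).
$$
Thus $B(g_v)/\sqrt{s(\mu)}$, $v\ge1$, has the law of $w(v)$, $v\geq1$, and
Lemma \ref{L} gives $\tilde\delta_T\Rightarrow\delta_0$. The law of $\delta_0$,
a weighted sum of independent $\chi^2$ variables, has no atoms. So the size
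tends to $\varepsilon$.

Under the alternative put $\rho=f/f_0$. This continuous function is not constant
on $(\mu,\infty)$, since $(\ln\rho)'=2(S-S_0)/\sigma^2$ almost everywhere. By
\eqref{new2}, (b), Fubini's theorem and Fatou's lemma, almost surely
$$
\liminf_{T\to\infty}\frac{\tilde\delta_T}T\ge\frac1{4s(\mu)}
\int_1^\infty\bigl(\rho(y_v)-\rho(a)\bigr)^2e^{-v}\,\dd v>0 .
$$
Hence $\tilde\delta_T\to\infty$. \hfill$\Box$

\bigskip

{\bf Remark.} Double sided alternatives, which \cite{K09} sets aside, need no
new argument. For real $v$ let $g_v=1_{(a,\infty)}-1_{(s^{-1}(v),\infty)}$, and
take $m(\dd v)=e^{-|v|}\dd v$. Lemma \ref{L} gives
$$
\frac T4\int_{-\infty}^\infty\bigl(\rho_T(x)-\rho_T(a)\bigr)^2e^{-|s(x)|}\dd s(x)
\Longrightarrow\int_0^\infty\bigl[w_1(v)^2+w_2(v)^2\bigr]e^{-v}\dd v .
$$
The Wiener processes $w_1,w_2$ are independent, because
$\langle g_u,g_v\rangle=0$ for $u<0<v$. By Fatou's lemma as above, the
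corresponding test is consistent whenever $S\ne S_0$ on a set of positive
measure.

\section{The limit of the original statistic}

Splitting the integral that defines $\Phi$ gives
$$
\Phi(x)=\Phi(\mu)+\int_\mu^x(2F_0-1)\,\dd s .
$$
So $\Phi$ is finite everywhere or nowhere, and ${\cal A}$ implies
$\Phi(\mu)<\infty$. When finite, $\Phi$ increases strictly from $\Phi(\mu)>0$ to
$\infty$ on $[\mu,\infty)$. For $v\ge1$ define $x_v\ge\mu$ by
$\Phi(x_v)=v\,\Phi(\mu)$. From now on $m(\dd v)=e^{-v}\dd v$ on $[1,\infty)$.

\begin{proposition}\label{P2}
Assume ${\cal ES}$, ${\cal RP}$ and $\Phi(\mu)<\infty$. Under $\mathscr H_0$,
$$
\delta_T\Longrightarrow\delta_*=\int_1^\infty Z(v)^2e^{-v}\,\dd v,
$$
where $Z$ is a centred Gaussian process with covariance
\begin{equation}\label{cov}
K(u,v)=u-\frac1{\Phi(\mu)}\int_{x_u}^{x_v}(1-F_0)\,\dd s,\qquad 1\le u\le v .
\end{equation}
\end{proposition}

{\bf Proof.} The substitution $x=x_v$ turns \eqref{old} into
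$$
\delta_T=\frac T{4\Phi(\mu)}\int_1^\infty\bigl(\rho_T(x_v)-1\bigr)^2e^{-v}\,\dd v .
$$
Take $g_v=F_0-1_{(x_v,\infty)}$. Then $\|g_v\|^2=v\,\Phi(\mu)$, and
$\int\rho_T\,\dd g_v=1-\rho_T(x_v)$ because $\hat f_T$ integrates to one.
Lemma \ref{L} gives the convergence, with $Z(v)=B(g_v)/\sqrt{\Phi(\mu)}$. For
$u\le v$ we have $g_v=g_u+1_{(x_u,x_v]}$, and $g_u=F_0-1$ on $(x_u,x_v]$. Taking
the scalar product with $g_u$ gives \eqref{cov}. \hfill$\Box$

\bigskip

The integral in \eqref{cov} is the term lost in \cite{K09}. We must still show
that it changes the law of $\delta_*$. Let $\lambda_1\ge\lambda_2\ge\dots$ be
the eigenvalues of the operator with kernel $K$ on $L^2(m)$. By the
Karhunen-Lo\`eve expansion,
\begin{equation}\label{kl}
\delta_*\stackrel{d}{=}\sum_k\lambda_k\eta_k^2,\qquad
{\rm Var}\,\delta_*=2\iint K(u,v)^2\,m(\dd u)\,m(\dd v).
\end{equation}
The same holds for $\delta_0$, with the kernel $u\wedge v$ and its eigenvalues
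$\lambda_k^0$.

The next proposition shows that no additional assumption on the model can
rescue \eqref{claim}. A reader who wants only a counterexample may go directly
to Example 1, which does not use it.

\begin{proposition}\label{P3}
For every model satisfying ${\cal ES}$, ${\cal RP}$ and $\Phi(\mu)<\infty$, the
laws of $\delta_*$ and $\delta_0$ are different.
\end{proposition}

{\bf Proof.} For $t\ge0$ we have
$(\Ex e^{-t\delta_*})^{-2}=\prod_k(1+2t\lambda_k)$, and the product is an entire
function of $t$. So the law of $\delta_*$ determines its zeros, and hence
$N(\lambda)=\#\{k:\lambda_k\ge\lambda\}$ for $\lambda>0$. Define $N_0$ likewise
from $\lambda^0_k$. We compare the two as $\lambda\to0$.

Let $y$ be an eigenfunction of the kernel $u\wedge v$ with eigenvalue
$\lambda>0$. Differentiating the integral equation gives
$$
\lambda y''=-e^{-v}y,\qquad y'(\infty)=0,\qquad y(1)=y'(1).
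$$
In the variable $z=2e^{-v/2}/\sqrt\lambda$ this is Bessel's equation of order
zero. The condition at infinity forces $y$ to be a multiple of $J_0(z)$. The
condition at $v=1$ says that $zJ_1(z)/J_0(z)=2$ at $z=2e^{-1/2}/\sqrt\lambda$.
The left side has derivative $z(J_0^2+J_1^2)/J_0^2>0$, so there is at most one
root in each interval of $(0,\infty)$ free of zeros of $J_0$. Since $J_0$ has
$z/\pi+O(1)$ zeros in $(0,z]$,
\begin{equation}\label{N0}
\limsup_{\lambda\to0}\pi\sqrt\lambda\,N_0(\lambda)\le2e^{-1/2}.
\end{equation}

We bound $N$ from below by the bracketing method of Weyl and Courant. The
function $\kappa(v)=1/(2F_0(x_v)-1)$ is decreasing and greater than one on
$(1,\infty)$, and $\dd s(x_v)=\Phi(\mu)\kappa(v)\dd v$. As
$g_v-g_u=1_{(x_u,x_v]}$, the increments of $Z$ over disjoint intervals are
independent, with variances $\int_u^v\kappa$. Let $r$ be Lipschitz with compact
support in $(1,\infty)$, and put $\phi=e^vr'$. Integration by parts gives
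$$
\langle K\phi,\phi\rangle_{L^2(m)}=\Ex\Bigl(\int Zr'\,\dd v\Bigr)^2
=\int\kappa r^2\,\dd v,\qquad
\|\phi\|^2_{L^2(m)}=\int e^v(r')^2\,\dd v .
$$
Choose $1<v_0<\dots<v_n$, and set $\ell_j=v_j-v_{j-1}$ and
$q_j=\sqrt{\kappa(v_j)e^{-v_j}}$. Consider those $r$ that vanish outside
$[v_0,v_n]$ and on each $[v_{j-1},v_j]$ are combinations of
$$
\sin\frac{\pi k(v-v_{j-1})}{\ell_j},\qquad
1\le k\le\frac{\ell_jq_j}{\pi\sqrt\lambda}.
$$
On the $j$th interval,
$\lambda\int e^v(r')^2\le e^{v_j}q_j^2\int r^2\le\int\kappa r^2$. Therefore
$\langle K\phi,\phi\rangle_{L^2(m)}\ge\lambda\|\phi\|_{L^2(m)}^2$ on a space of
dimension $\sum_j\lfloor\ell_jq_j/(\pi\sqrt\lambda)\rfloor$. By the min-max
principle, $N(\lambda)$ is at least this dimension. Let $\lambda\to0$ and then
take the supremum over all choices of the $v_j$. We obtain
$$
\liminf_{\lambda\to0}\pi\sqrt\lambda\,N(\lambda)\ge
\int_1^\infty\sqrt{\kappa(v)}\,e^{-v/2}\,\dd v>2e^{-1/2}.
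$$
With \eqref{N0} this shows that $N\ne N_0$. \hfill$\Box$

\section{Examples}

{\it Example 1.} {\bf The original test is not ADF.} For $\theta>0$ put
$$
\sigma(x)^2=\begin{cases}1+x^2,&x\ge0,\\(1+\theta x^2)^{-1},&x<0,\end{cases}
\qquad S_0(x)=\frac{(\sigma^2)'(x)-x\,\sigma(x)^2}2 .
$$
We first check the conditions of \cite{K09}. We have
$xS_0+\sigma^2\le2(1+x^2)$ and $p=e^{x^2/2}/\sigma^2$. So ${\cal ES}$ and
${\cal RP}$ hold, $f_0$ is the standard normal density, and $\mu=0$. The bound
$1-F_0(|x|)\le2f_0(x)$ on Mills' ratio gives
\begin{equation}\label{mills}
\int_0^\infty(1-F_0)\,\dd s\le\int_0^\infty\frac{2\,\dd x}{1+x^2}=\pi,\qquad
\Phi(0)=c_0+c_1\theta,
\end{equation}
where $c_0,c_1\in(0,\infty)$ do not depend on $\theta$.

For $x\ge0$ we have $s'(x)=\sqrt{2\pi}\,e^{x^2/2}/(1+x^2)$. Hence
$ce^{x^2/4}\le\Phi(x)\le Ce^{x^2}$, with positive constants depending on
$\theta$. Treating $\xi\geq0$ and $\xi<0$ separately, we also get
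$$
\left|\int_0^\xi(1_{\{y>x\}}-F_0(y))\,\dd s(y)\right|
\le Ce^{x^2}+\pi+2|\xi|+2\theta|\xi|^3 .
$$
So the integrand in ${\cal A}$ is at most $C'\exp\{3x^2-c'e^{x^2/4}\}$ with
$c'>0$, and ${\cal A}$ holds.

Now take $\theta$ so large that $\Phi(0)>\pi$. By \eqref{cov} and
\eqref{mills},
\begin{equation}\label{sandwich}
0<u\wedge v-\frac\pi{c_0+c_1\theta}\le K(u,v)<u\wedge v\qquad(u\ne v).
\end{equation}
By \eqref{kl} and dominated convergence,
$$
{\rm Var}\,\delta_*<{\rm Var}\,\delta_0=5e^{-2},\qquad
\lim_{\theta\to\infty}{\rm Var}\,\delta_*=5e^{-2}.
$$
The inequality refutes \eqref{claim}. Together with the limit, it shows that the
law of $\delta_*$ changes with $\theta$. So $\psi_T$ is not ADF, and
\eqref{claim} cannot be repaired by putting another fixed law in place of that
of $\delta_0$.

The size is wrong too. Fix such a $\theta$ and a unit eigenfunction $\phi$ for
$\lambda_1$. By \eqref{sandwich},
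$$
\lambda_1<\iint(u\wedge v)\,|\phi(u)\phi(v)|\,m(\dd u)\,m(\dd v)\le\lambda_1^0 .
$$
Choose $t$ with $1/(2\lambda_1^0)<t<1/(2\lambda_1)$. Then
$\Ex e^{t\delta_*}<\infty$ by \eqref{kl}. As $\varepsilon\to0$ we have
$d_\varepsilon\to\infty$, and
$$
\lim_{T\to\infty}\Ex_0\psi_T=\Pb\{\delta_*>d_\varepsilon\}
\le Ce^{-td_\varepsilon}
=o\bigl(\Pb\{\lambda_1^0\eta_1^2>d_\varepsilon\}\bigr)=o(\varepsilon).
$$
Thus $\psi_T$ fails to have asymptotic size $\varepsilon$ for all sufficiently
small $\varepsilon$.

\bigskip

{\it Example 2.} {\bf Simple switching process.} Proposition \ref{P3} covers
both examples of \cite{K09}, the Ornstein-Uhlenbeck and switching processes.
For $\dd X_t=-\sgn(X_t)\,\dd t+\dd W_t$ the formulas are explicit. Here
$f_0(x)=e^{-2|x|}$, $\mu=0$ and $\Phi(0)=1/4$, so
$$
K(u,v)=u-2(x_v-x_u),\qquad u\le v .
$$
Unlike the Wiener covariance, this is negative for large $v$. For the corrected
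test choose $a=-\frac12\ln2$. Then $s(x)=e^{2x}/2$ for $x\ge0$, and
Proposition \ref{P1} reads
$$
T\int_0^\infty\bigl(e^{2x}\hat f_T(x)-2\hat f_T(a)\bigr)^2
\exp\{2x-e^{2x}\}\,\dd x\Longrightarrow\delta_0 .
$$

\section{Discussion}

The convergence argument of \cite{K09} starts from a representation of the LTE
quoted from \cite{K04}. It controls the boundary term through condition
${\cal A}$, truncates the integral, proves a H\"older estimate for the squared
process, and appeals to a limit theorem for integral functionals. In
Lemma \ref{L} that representation is a special case of \eqref{ito}, and two
observations replace the other steps. The boundary term has a pathwise bound
free of $v$, so no moments are needed. And $M_T$ is an isometry for every $T$,
so the error of a projection is bounded independently of $T$.

Proposition \ref{P1} obtains the conclusion intended in \cite{K09} for a
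modified statistic, and does not even require $\Phi$ to be finite.
Proposition \ref{P2} keeps the original statistic and corrects the conclusion.
It shows that $\delta_T$ can still be used, with a threshold computed from
\eqref{cov} for each model.

The Kolmogorov-Smirnov test, the test based on the empirical distribution
function and the tests of composite hypotheses in \cite{K09} rely on the same
kind of identification with a time-changed Wiener process. Their stated limits
should therefore be re-examined; we prove nothing about them here. We also leave
open whether some other weight makes \eqref{old} ADF without a change of
centring.

\end{document}
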